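# Disentanglement at the Edge of Informational Collapse: Global Optima of β-VAEs on Small Sprites and Separable Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentanglement in the $\beta$-VAE tends to improve and then fail as $\beta$ grows. The failure has been traced to informational collapse in a linear-Gaussian model, whereas experiments use images, nonlinear networks and a Bernoulli decoder. We determine all near-optimal encoders of the experimental objective for images of one small, faint sprite. The encoder is a diagonal Gaussian with arbitrary mean and variance functions, and the decoder is arbitrary. The sprite is drawn from a finite family of shapes with equal total intensity $N$ and no average tilt. Its position is Gaussian, with independent coordinates whose variances differ relative to the sprite's extent.

As the sprite size $\delta$ tends to zero, the two coordinates collapse at explicit thresholds $\beta=N(1-\Theta(\delta^2))$. In any window of width $O(N\delta^2)$ below them, every near-optimal encoder gives each coordinate its own latent and discards shape. For each fixed ratio $\beta/N\in(0,1)$, some such families have only entangled near-optima. For these families, increasing $\beta$ leads from entanglement to disentanglement to collapse.

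We also treat positive separable images with meromorphic profiles, such as Gaussian blobs on a grid, without taking a limit. With the Poisson loss and encoders that compute one continuous statistic per latent, every global optimum is exactly disentangled. No other smooth Bregman pixel loss has this property, and adding an $L_2$ penalty destroys it.

## 1 Introduction

The $\beta$-VAE (Higgins et al., 2017) can separate the factors of simple images without labels, although this is impossible without inductive biases (Locatello et al., 2019). Burgess et al. (2018) showed that a large $\beta$ turns a fragmented code for the position of a blob into one with a latent per coordinate. They proposed that a very tight bottleneck keeps only position, and that the diagonal posterior then aligns the latent axes with the factors.

Vu, Wan & Wei (2026) studied what happens when $\beta$ is too large. In a linear-Gaussian model, they proved that alternating optimization removes all latent–factor information when $\beta>1$. They call this *informational collapse*, and they investigate the $\lambda\beta$-VAE, which adds an $L_2$ penalty, as a remedy. They stress that their theorem does not cover their image experiments, which use a Bernoulli decoder and often disentangle best at $\beta>1$. This leaves three questions. What sets the scale of $\beta$ on images? Why does increasing $\beta$ help before it hurts? What does $\lambda$ do to the optimal representation?

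We answer these questions in two image models. The starting point is to read an image as the probability density of a random pixel. A cross-entropy loss then rewards the latent for predicting that pixel, and the total intensity $N$ of the image sets the size of the reward. For small sprites and $\beta$ close to $N$, the reward almost cancels the KL penalty. What remains is a logarithmic Sobolev functional, which depends on the sprites only through their average second moments and has rigid minimizers.

**Summary of Contributions**

- **Disentanglement near Collapse:** For small sprites of equal intensity, no average tilt and anisotropic Gaussian position, all near-optimal diagonal Gaussian encoders converge to one explicit disentangled encoder (Theorem 3.2). The Bernoulli loss requires faint sprites, and the Poisson loss does not. The collapse thresholds can be computed from unlabeled images.
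- **Non-monotonicity:** At any fixed $\beta/N\in(0,1)$, sufficiently thin diagonal strokes force entanglement, although they satisfy the same assumptions (Theorem 3.3).
- **Exact Disentanglement:** For positive separable images with meromorphic profiles and independent factors supported on compact intervals, every optimal single-index encoder under the Poisson loss is disentangled (Theorem 4.1). No variance gap is needed.
- **The Role of $\lambda$:** On those images, an $L_2$ penalty makes every disentangled encoder that retains two factors suboptimal (Theorem 4.2).

All results concern global or near-global optima of the population objective.

## 2 Related Work

**Collapse Thresholds.** Linear VAEs are analyzed by Lucas et al. (2019) and Vu et al. (2026). Sikka et al. (2019) find non-monotonic inference error numerically in a tractable model. Doutsas & Figliuzzi (2026) compute when collapse is locally stable for affine decoders and many likelihoods, including the Poisson likelihood. Our thresholds concern global optima with unrestricted decoders, and we describe the representation below the threshold.

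**Why VAEs Disentangle.** Diagonal posteriors favor decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Kumar & Poole, 2020). Reizinger et al. (2022) make this precise for nearly deterministic decoders, and Allen (2024) derives related conditions that hold on average over posteriors. Identifiability has been studied under assumed local isometry (Horan et al., 2021) or orthogonality (Simon et al., 2026). Our main theorem treats the opposite, low-information regime. It assumes no orthogonality, invertibility or smoothness of the learned maps.

**Information Bottleneck.** Rate–distortion with KL distortion is an information bottleneck (Tishby et al., 1999; Banerjee et al., 2005). Strouse & Schwab (2019) cluster points by smoothing each into a density over locations, which is close to our random pixel. Chechik et al. (2005) solve the Gaussian bottleneck. Pensia et al. (2019) introduce a bottleneck penalized by Fisher information and prove Gaussian optimality for Gaussian data. We show that a functional of this type is the limit of the $\beta$-VAE objective on sprites, and that near-minimizers converge. Section 4 uses the classical additivity of the bottleneck value (Witsenhausen & Wyner, 1975) and its known onset threshold (Wu et al., 2019). The new conclusions there concern individual latents and the choice of loss.

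## 3 Sprite Framework

### 3.1 Generative Model

The generative factors are a position $\mathbf v\sim\mathcal N(0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$, and an independent label $\omega$ taking finitely many values. The label may encode shape, orientation or texture. Write $\mathbf s=(\mathbf v,\omega)$.

Each label has a profile $\kappa_\omega$, which is a bounded probability density on $\mathbb R^2$ with mean zero and a finite exponential moment. Sharp edges are allowed. The observed image is

$$y(\mathbf u)=\varepsilon\,\kappa_\omega\big((\mathbf u-\mathbf v)/\delta\big)\in[0,1],\qquad \mathbf u\in\mathbb R^2 .$$

Here $\delta$ is the sprite size and $\varepsilon$ its contrast. Every image has total intensity $N=\varepsilon\delta^2$ and centroid $\mathbf v$.

Let $\mathbf C_\omega$ be the covariance of $\kappa_\omega$. We assume that there is *no average tilt*:

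$$\mathbf C:=\mathbb E\,\mathbf C_\omega=\operatorname{diag}(c_1,c_2).$$

This holds if the distribution of profiles is invariant under a left–right flip, or under rotation by $2\pi/k$ for some $k\ge3$. Set $\tau_j=c_j/\sigma_j^2$.

### 3.2 Variational Objectives

The latent $\mathbf x\in\mathbb R^m$ has prior $\gamma=\mathcal N(0,\mathbf I_m)$. A *standard encoder* $q(\cdot|y)$ is a diagonal Gaussian whose means and positive variances are arbitrary measurable functions of $y$. A decoder is any measurable map from $\mathbf x$ to an image $f_{\mathbf x}$. We minimize

$$\mathcal L(q)=\inf_f\ \mathbb E\int D_\varphi\big(y(\mathbf u),f_{\mathbf x}(\mathbf u)\big)\,d\mathbf u+\beta R,\qquad R=\mathbb E\,\mathrm{KL}\big(q(\cdot|y)\,\|\,\gamma\big),$$

where $D_\varphi(t,t')=\varphi(t)-\varphi(t')-\varphi'(t')(t-t')$ is a Bregman divergence. Two choices are central.

- The **Poisson loss** has $\varphi(t)=t\log t-t$. On images of fixed intensity it is equivalent to softmax cross-entropy over pixels.
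- The **Bernoulli $\lambda\beta$-loss** has $\varphi(t)=t\log t+(1-t)\log(1-t)+\lambda t^2$, with $\lambda\ge0$. Up to a constant, it is binary cross-entropy plus $\lambda$ times squared error, as in the image experiments of Vu et al. (2026).

In both cases $\varphi(t)=t\log t-t+W(t)$. For the Poisson loss $W=0$. For the Bernoulli loss $W$ is convex and $0\le W(t)\le(1+\lambda)t^2$.

Given $\mathbf s$, draw a random pixel $\mathbf u$ with density $y/N$, independently of $\mathbf x$. Let $b=\beta/N$, and let $K$ be the KL divergence of the marginal law of $\mathbf x$ from $\gamma$.

**Lemma 3.1** (Random-Pixel Identity). *For either loss and any encoder with $R<\infty$, the optimal decoder is $f_{\mathbf x}=N\,p(\mathbf u|\mathbf x)$. With $S=N^{-1}\mathbb E\int W(f_{\mathbf x})$ and $S_0=N^{-1}\mathbb E\int W(y)$, we have $0\le S\le S_0$ and*

$$\mathcal L(q)/N=I(\mathbf s;\mathbf u|\mathbf x)+bR+S_0-S. \tag{1}$$

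*Equivalently, with a constant that does not depend on $q$,*

$$\mathcal L(q)/N=\mathrm{const}+I(\mathbf x;\mathbf s|\mathbf u)-(1-b)\,I(\mathbf x;\mathbf s)+bK-S. \tag{2}$$

*Proof.* See Appendix A.

### 3.3 Disentanglement and Informational Collapse

For $\tau>0$, define

$$r_j=\sqrt{(1-\tau_j/\tau)_+},\qquad \iota_j=\tfrac12\max\{0,\log(\tau/\tau_j)\}.$$

Let $q^*_\tau$ be the standard encoder

$$x_j=r_j\,v_j/\sigma_j+\sqrt{1-r_j^2}\;w_j\quad(j=1,2),\qquad x_k=w_k\quad(k>2),$$

where $\mathbf w\sim\gamma$ is independent noise. We also use $\mathrm{Syn}(q)=I(v_1;v_2|\mathbf x,\omega)$ as a measure of entanglement. It vanishes for every standard encoder in which no latent depends on both $v_1$ and $v_2$.

**Theorem 3.2** (Disentanglement near Collapse). *Fix the profiles, the law of $\mathbf s$ and $m\ge2$, and assume $\tau_1\ne\tau_2$. Let $\delta\to0$. Use either the Poisson loss, or the Bernoulli $\lambda\beta$-loss with $(1+\lambda)\varepsilon\to0$. Let $q_\delta$ be standard encoders whose loss is within $o(N\delta^2)$ of the infimum over standard encoders.*

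*(a) Suppose $\beta=N(1-\tau\delta^2)$ for a fixed $\tau>0$. After permuting the latents and changing their signs,*

$$\mathbb E\,\big\|q_\delta(\cdot|y)-q^*_\tau(\cdot|y)\big\|_{\mathrm{TV}}\to0 .$$

*Moreover $R\to\iota_1+\iota_2$, and*

$$I(x_j;v_j)\to\iota_j,\qquad I(x_k;v_j)\to0\ \ (k\ne j),\qquad I(\mathbf x;\omega)\to0,\qquad \mathrm{Syn}(q_\delta)\to0 .$$

*(b) If $\beta\ge N(1-\delta^2\min_j\tau_j)$, then $R\to0$.*

*Proof.* See Appendix B.

The gap between the two most informative latents for $v_j$, which is the numerator of the Mutual Information Gap (Chen et al., 2018), thus tends to $\iota_j$. When $\tau>\min_j\tau_j$, the optimum improves on collapse by $\Theta(N\delta^2)$. The theorem therefore applies to any models that achieve all but a vanishing fraction of that improvement.

In this model, the theorem confirms the picture proposed by Burgess et al. (2018). It also derives the linear-Gaussian form of the encoder, which is not assumed. Coordinate $j$ collapses at

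$$\beta_j=N\big(1-\delta^2c_j/\sigma_j^2+o(\delta^2)\big).$$

The total intensity $N$, the centroid variance $\sigma_j^2$ and the mean squared sprite width $\delta^2c_j$ are all statistics of unlabeled images. The leading terms do not involve $\lambda$.

The next result shows that strong regularization is needed for this conclusion.

**Theorem 3.3** (Entanglement away from Collapse). *Let $\omega=\pm1$ be uniform, and let $\kappa_\omega$ be Gaussian with unit variances and correlation $\omega\vartheta$, where $0<\vartheta<1$. Fix $b\in(0,1)$ and $m\ge2$, set $\beta=bN$, and let $\delta\to0$ with either loss of Theorem 3.2. Standard encoders within $o(N)$ of the infimum satisfy*

$$\liminf\mathrm{Syn}(q_\delta)\ \ge\ \frac12\log\frac{1+\vartheta}{1-\vartheta}-\log2-\frac{2\log2}{\min(b,1-b)} .$$

*Proof.* See Appendix C.

These strokes have $\mathbf C=\mathbf I_2$, so Theorem 3.2 applies when $\sigma_1\ne\sigma_2$. For $\vartheta$ close to one, the same data are entangled at $\beta=bN$, disentangled at $\beta=N(1-\tau\delta^2)$ with $\tau>\max_j\tau_j$, and collapsed at $\beta=N$.

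## 4 Exact Disentanglement and the Role of $\lambda$

### 4.1 Separable Images

We now remove the small-sprite limit, the Gaussian factor law and the variance gap. In exchange, we restrict the images and let the encoder learn the shape of its noise.

Let the pixel set be a finite product $U_1\times\dots\times U_J$, such as rows, columns and color channels. Integrals over pixels become sums. Let $v_1,\dots,v_J$ be independent, with the support of each $v_j$ a nondegenerate compact interval $V_j$. A *separable image* is

$$y(\mathbf u)=N\prod_{j=1}^Jg_j(u_j|v_j)\in(0,1).$$

Each $g_j(t)=g_j(\cdot|t)$ is a strictly positive probability vector. We assume that $g_j$ is injective on $V_j$ and that its entries extend to meromorphic functions on $\mathbb C$. A normalized Gaussian blob with uniformly distributed center is an example.

An encoder is *single-index* if

$$q(\cdot|y)=\bigotimes_kQ_k\big(\cdot\,|\,\mu_k(y)\big),$$

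where each $\mu_k$ is continuous and real-valued and each $Q_k$ is a weakly continuous probability kernel. This includes $x_k=T_k(\mu_k(y),w_k)$ with learned continuous maps $T_k$. A factorized encoder is *disentangled* if the conditional law of each latent depends on at most one factor. It *retains* factor $j$ if $I(\mathbf x;v_j)>0$.

Let $\eta_j\in(0,1]$ be the supremum of $I(z;u_j)/I(z;v_j)$ over Markov chains $z-v_j-u_j$ with $0<I(z;v_j)<\infty$.

**Theorem 4.1** (Exact Disentanglement). *Consider separable images, the Poisson loss, $m\ge J$ and any $\beta>0$. The infimum of $\mathcal L$ over all encoders is attained by a single-index encoder. Every single-index minimizer is disentangled. It retains factor $j$ if $\beta<N\eta_j$, and does not if $\beta>N\eta_j$.*

*Proof.* See Appendix D.

### 4.2 Effect of the Pixel Loss

**Theorem 4.2** (Other Losses Entangle). *Consider separable images and $\beta>0$. Let $\varphi\in C^2(0,1)$ with $\varphi''>0$. Suppose $t\varphi''(t)$ is strictly monotone on an interval containing all pixel values. Then every disentangled encoder that retains at least two factors has strictly larger loss than some single-index encoder.*

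*Consequently, among $\varphi\in C^3(0,1)$ with $\varphi''>0$, only multiples of the Poisson loss admit a disentangled global minimizer for every separable model and every $\beta>0$.*

*Proof.* See Appendix E.

Adding $\lambda$ times the squared error to the Poisson loss gives $t\varphi''=1+2\lambda t$. Exact disentanglement of two retained factors is therefore optimal at $\lambda=0$ and at no $\lambda>0$. The Bernoulli loss has $t\varphi''=(1-t)^{-1}+2\lambda t$, so it too fails to be exact. It approaches the Poisson loss on faint images, which is the regime of Theorem 3.2.

## 5 Conclusion

In the models studied here, $\beta$ is measured in units of total image intensity. For small sprites with anisotropic Gaussian position, the approach to collapse removes shape from the optimization problem and forces the standard encoder to separate the coordinates of position. For separable images and single-index encoders, the Poisson loss disentangles exactly, and an $L_2$ penalty breaks this property.

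Theorem 3.2 does not cover uniform positions, sprites of unequal intensity, or the Bernoulli loss at full contrast, all of which occur in dSprites. Theorem 4.2 does not quantify the entanglement that it forces. Whether gradient training reaches these optima remains open.

## A Proof of Lemma 3.1

A conditional mean minimizes expected Bregman divergence, so $f_{\mathbf x}=\mathbb E[y|\mathbf x]=Np(\mathbf u|\mathbf x)$. Both $y$ and $f_{\mathbf x}$ have mass $N$. The Poisson part of the distortion is therefore

$$N\,\mathbb E\,\mathrm{KL}\big(p(\mathbf u|\mathbf s)\,\|\,p(\mathbf u|\mathbf x)\big)=N\,I(\mathbf s;\mathbf u|\mathbf x).$$

The linear term of $D_W$ has conditional mean zero, so the remaining part is $N(S_0-S)\ge0$. This proves (1).

The Markov chain $\mathbf x-\mathbf s-\mathbf u$ gives

$$I(\mathbf s;\mathbf u|\mathbf x)=I(\mathbf s;\mathbf u)-I(\mathbf x;\mathbf u),\qquad I(\mathbf x;\mathbf u)=I(\mathbf x;\mathbf s)-I(\mathbf x;\mathbf s|\mathbf u).$$

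Together with $R=I(\mathbf x;\mathbf s)+K$, this proves (2). The proof also applies to separable images, with $\mathbf s=\mathbf v$. $\square$

## B Proof of Theorem 3.2

Throughout, $h$ is differential entropy and $C$ denotes positive constants independent of $\delta$. Write $\mathbf u=\mathbf v+\delta\mathbf a$. Given $(\mathbf x,\mathbf s)$, the offset $\mathbf a$ has density $\kappa_\omega$.

### B.1 Entropy Inequalities

We use the following facts for random vectors in $\mathbb R^2$ with finite second moments and entropies.

1. **Entropy power inequality** (Stam, 1959). For independent $X,Y$, we have $e^{h(X+Y)}\ge e^{h(X)}+e^{h(Y)}$.
2. **Subadditivity of increments** (Kaimanovich & Vershik, 1983). For independent $X,Y_1,\dots,Y_n$,
$$h\big(X+\textstyle\sum_iY_i\big)-h(X)\le\sum_i\big[h(X+Y_i)-h(X)\big].$$
This follows by induction from $I(Z;X+Y+Z)\le I(Z;X+Z)$.
3. **Local limit theorem** (Bhattacharya & Rao, 1976, Theorem 19.1). For centered i.i.d. vectors with a bounded density, the densities $p_n$ of $n^{-1/2}\sum_iY_i$ converge uniformly to the Gaussian density $p_\infty$. Fatou's lemma, applied to $p_n\log(M/p_n)$ with $M$ a common bound, then gives $\liminf h(p_n)\ge h(p_\infty)$.
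4. **Logarithmic Sobolev inequality** (Stam, 1959; Gross, 1975; equality case by Carlen, 1991). Let $\rho$ be a weakly differentiable density with $\mathcal J_j(\rho)=\int(\partial_j\rho)^2/\rho<\infty$. For $d_1,d_2>0$,
$$h(\rho)+\tfrac12\sum_jd_j\mathcal J_j(\rho)\ge\tfrac12\sum_j\big[1+\log(2\pi e\,d_j)\big].$$
Equality holds only for Gaussians with covariance $\operatorname{diag}(d_1,d_2)$.

The next lemma controls the difference between the Bernoulli and Poisson losses.

**Lemma B.1.** *Let $\kappa$ be a profile and $\kappa^\delta=\delta^{-2}\kappa(\cdot/\delta)$. Every density $\rho$ on $\mathbb R^2$ with finite second moment and entropy satisfies*

$$\|\rho*\kappa^\delta\|_2^2\le C\delta^{-2}\big[h(\rho*\kappa^\delta)-h(\rho)\big].$$

*Proof.* By scaling, take $\delta=1$. Let $E$ be the entropy increment and $\psi=\sqrt\rho$. KL divergence dominates squared Hellinger distance, and a mean minimizes mean squared distance. Hence

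$$E=\int\mathrm{KL}\big(\rho(\cdot-a)\,\|\,\rho*\kappa\big)\kappa(a)\,da\ \ge\ \int\|\psi(\cdot-a)-\psi*\kappa\|_2^2\,\kappa(a)\,da=\int(1-|\hat\kappa|^2)|\hat\psi|^2 .$$

Here $\hat\kappa$ is the characteristic function and $\hat\psi$ the unitary Fourier transform. Since $\kappa$ is a density with finite covariance, $1-|\hat\kappa(\xi)|^2\ge\min(1,|\xi|^2)/C$.

Split $\psi=\psi_0+\psi_1$ into frequencies $|\xi|\le1$ and $|\xi|>1$. Both parts have $L^2$ norm at most one, and $\|\nabla\psi_0\|_2^2+\|\psi_1\|_2^2\le CE$. Use $\rho\le2\psi_0^2+2\psi_1^2$, Young's inequality, and Ladyzhenskaya's planar inequality $\|\psi_0\|_4^2\le C\|\psi_0\|_2\|\nabla\psi_0\|_2$. This gives

$$\|\rho*\kappa\|_2\le2\|\psi_0\|_4^2+2\|\psi_1\|_2^2\,\|\kappa\|_2\le C\sqrt E.\qquad\square$$

### B.2 A Priori Bounds

Let $b=1-\tau\delta^2$. By (2), $\mathcal L=\mathrm{const}+N\delta^2G$, where

$$G=A-\tau I(\mathbf x;\mathbf s)+bK/\delta^2-S/\delta^2,\qquad A=I(\mathbf x;\mathbf s|\mathbf u)/\delta^2 .$$

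The encoder $q^*_\tau$ has $K=0$ and $I(\mathbf x;\mathbf s)=\iota_1+\iota_2$. View it as a kernel indexed by position. The variational formula for conditional mutual information gives

$$\delta^2A\le\mathbb E\,\mathrm{KL}\big(q^*_\tau(\cdot|\mathbf v)\,\|\,q^*_\tau(\cdot|\mathbf u)\big)=\delta^2\sum_j\frac{\tau_jr_j^2}{2(1-r_j^2)}=\frac{\tau\delta^2}2\sum_jr_j^2 .$$

Since $S\ge0$, the near-minimizers in part (a) satisfy

$$\limsup G(q_\delta)\le G^*:=\tau\sum_j\big(r_j^2/2-\iota_j\big). \tag{3}$$

We derive the conclusions of (a) from (3) alone. This also proves (b). To see why, take $\tau=\min_j\tau_j$, so that $q^*_\tau$ is the collapsed encoder. Lowering $\beta$ to $N(1-\tau\delta^2)$ leaves its loss unchanged and does not increase that of $q_\delta$. Thus (3) holds, and $R\to\iota_1+\iota_2=0$.

Define

$$\Delta=\delta^{-2}\big[h(\mathbf u|\mathbf x,\omega)-h(\mathbf v|\mathbf x,\omega)\big]\ge0 .$$

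The Gaussian maximum-entropy bound gives

$$h(\mathbf v)\le h(\mathbf u|\omega)\le h(\mathbf u)\le h(\mathbf v)+C\delta^2. \tag{4}$$

Also $\delta^2A\ge I(\mathbf x;\mathbf v|\mathbf u,\omega)=\delta^2\Delta-[h(\mathbf u|\omega)-h(\mathbf v)]$. Hence $\Delta\le A+C$.

Apply the entropy power inequality given $(\mathbf x,\omega)$, and then Jensen's inequality to $t\mapsto\log(1+e^t)$. Since $h(\mathbf v|\mathbf x,\omega)\le h(\mathbf v)-I(\mathbf x;\mathbf s)+H(\omega)$, we obtain

$$\delta^2\Delta\ge\log\big(1+\delta^2e^{I(\mathbf x;\mathbf s)}/C\big).$$

For $0\le\theta\le1$ and $z>0$, concavity gives $\log(1+\theta z)\ge\theta\log z$. Taking $\theta=4\tau\delta^2$ yields $\tau I(\mathbf x;\mathbf s)\le\Delta/4+C$.

For the Poisson loss $S=0$. For the Bernoulli loss, Jensen's inequality and Lemma B.1 give

$$S/\delta^2\le(1+\lambda)\varepsilon\,\mathbb E\|p(\mathbf u|\mathbf x,\omega)\|_2^2\le C(1+\lambda)\varepsilon\,\Delta .$$

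For small $\delta$, these bounds imply $G\ge A/2+bK/\delta^2-C$. By (3),

$$A,\ \Delta,\ R=O(1),\qquad K\to0,\qquad S/\delta^2\to0. \tag{5}$$

### B.3 Compactness

We first show that the encoder holds little information at fine spatial scales. Fix $t\in(0,1)$ and a finite-valued function $\bar{\mathbf v}$ of $\mathbf v$ with $\mathbb E|\mathbf v-\bar{\mathbf v}|^2\le t^2$. Put $\bar{\mathbf s}=(\bar{\mathbf v},\omega)$. We claim that

$$\limsup_{\delta\to0}I(\mathbf x;\mathbf s|\bar{\mathbf s})\le Ct, \tag{6}$$

with $C$ independent of $t$.

Let $n=\lceil t/\delta^2\rceil$ and $\mathbf z=\delta(\mathbf a_1+\dots+\mathbf a_n)$, where the $\mathbf a_i$ are i.i.d. with density $\kappa_\omega$ given $(\mathbf x,\mathbf s)$. Fact 2 and $h(\mathbf v+\mathbf z|\omega)\ge h(\mathbf v)$ give

$$I(\mathbf x;\mathbf v|\omega)\le I(\mathbf x;\mathbf v+\mathbf z|\omega)+n\delta^2\Delta .$$

By the chain rule and data processing,

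$$I(\mathbf x;\mathbf v+\mathbf z|\omega)\le I(\mathbf x;\bar{\mathbf v}|\omega)+I(\mathbf v;\mathbf v+\mathbf z|\bar{\mathbf s}).$$

Combining these inequalities,

$$I(\mathbf x;\mathbf s|\bar{\mathbf s})\le n\delta^2\Delta+h(\mathbf v-\bar{\mathbf v}+\mathbf z|\omega)-h(\mathbf z|\omega).$$

By the maximum-entropy bound and Fact 3, the upper limit of the entropy difference is at most

$$\tfrac12\max_\omega\log\det\big(\mathbf I_2+(t\mathbf C_\omega)^{-1}\operatorname{Cov}(\mathbf v-\bar{\mathbf v})\big)\le Ct .$$

This proves (6).

Equip encoders with the distance $\mathbb E\|q(\cdot|\mathbf s)-q'(\cdot|\mathbf s)\|_{\mathrm{TV}}$. By (6) and Pinsker's inequality, $q_\delta$ is eventually within $C\sqrt t$ of its average over the cells of $\bar{\mathbf s}$.

In each cell of positive probability, consider the distance from $q_\delta(\cdot|\mathbf s)$ to the cell average, and its KL divergence from $\gamma$. By Markov's inequality, there is a point at which both are at most three times their conditional means. Use the Gaussian at that point throughout the cell. The resulting encoder is within $C\sqrt t$ of $q_\delta$. It lies in a compact set depending on $t$ but not on $\delta$, because there are finitely many cells and Gaussians at bounded KL divergence from $\gamma$ form a compact set.

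The sequence $q_\delta$ is therefore totally bounded. Any subsequence has a further subsequence that converges to some $q$, both in this distance and in total variation for almost every $\mathbf s$. We work along it. Nondegenerate diagonal Gaussians are closed in total variation, so $q$ is a diagonal Gaussian encoder.

The limit has three further properties.

- Its latent marginal is $\gamma$, because $K\to0$.
- It depends only on $\mathbf v$. By (4) and (5), $I(\mathbf x,\mathbf u;\omega)\le I(\mathbf u;\omega)+\delta^2A\to0$. Since $\mathbf u-\mathbf v\to0$ in probability, $(\mathbf x,\mathbf v)$ is independent of $\omega$ in the limit.
- We have $I_{q_\delta}(\mathbf x;\mathbf s)\to I_q(\mathbf x;\mathbf v)$. Lower semicontinuity gives one inequality. The other follows from (6), because mutual information with the finite variable $\bar{\mathbf s}$ is continuous in total variation.

### B.4 The Limiting Functional

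Let $P$ be the law of $(\mathbf x,\mathbf s,\mathbf u)$ under $q_\delta$. Let $\tilde P$ have the same $(\mathbf x,\mathbf u)$ and $(\mathbf s,\mathbf u)$ marginals, with $\mathbf x$ and $\mathbf s$ independent given $\mathbf u$. For $\Phi\in C_c^\infty(\mathbb R^m\times\mathbb R^2;\mathbb R^2)$, put $T=\delta\,\mathbf a\cdot\Phi(\mathbf x,\mathbf u)$. The variational formula for KL divergence gives

$$\delta^2A=\mathrm{KL}(P\|\tilde P)\ge\mathbb E_PT-\mathbb E_{\tilde P}(e^T-1).$$

Under $P$, expand $\Phi(\mathbf x,\mathbf v+\delta\mathbf a)$ in its second argument:

$$\mathbb E_PT=\delta^2\,\mathbb E\operatorname{tr}\big(\mathbf C_\omega\nabla_{\mathbf v}\Phi(\mathbf x,\mathbf v)\big)+O(\delta^3).$$

Under $\tilde P$, the density of $\mathbf a$ given $(\mathbf x,\mathbf u)$ is proportional to

$$\mathbb E_\omega[\kappa_\omega(\mathbf a)]\,\exp\big(\delta\,\mathbf a^\top\boldsymbol\Sigma^{-1}\mathbf u-\tfrac12\delta^2\mathbf a^\top\boldsymbol\Sigma^{-1}\mathbf a\big).$$

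It has mean $\delta\mathbf C\boldsymbol\Sigma^{-1}\mathbf u+O(\delta^2)$ and second moment $\mathbf C+O(\delta)$, uniformly for bounded $\mathbf u$. The exponential moment of the profiles controls the Taylor remainders, so

$$\mathbb E_{\tilde P}(e^T-1)=\delta^2\,\mathbb E\big[\Phi^\top\mathbf C\boldsymbol\Sigma^{-1}\mathbf u+\tfrac12\Phi^\top\mathbf C\Phi\big]+O(\delta^3).$$

In the limit, $\omega$ is independent of $(\mathbf x,\mathbf v)$, so $\mathbf C_\omega$ averages to $\mathbf C$. Writing $\partial_j=\partial/\partial v_j$, we obtain

$$\liminf A\ge\sum_jc_j\,\mathbb E_q\big[\partial_j\Phi_j-v_j\Phi_j/\sigma_j^2-\Phi_j^2/2\big].$$

The left side is finite. Hence each functional $\phi\mapsto\mathbb E_q[\partial_j\phi-v_j\phi/\sigma_j^2]$ is bounded in $L^2$, and equals $-\mathbb E_q[\xi_j\phi]$ for some $\xi_j\in L^2$. Taking the supremum over $\Phi$ gives

$$\liminf A\ge\tfrac12\sum_jc_j\,\mathbb E\xi_j^2 .$$

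Let $\rho_{\mathbf x}$ be the density of $\mathbf v$ given $\mathbf x$ under $q$. Testing against products, with the $\mathbf v$-factor in a countable dense family, shows that for almost every $\mathbf x$,

$$\partial_j\rho_{\mathbf x}=(\xi_j-v_j/\sigma_j^2)\rho_{\mathbf x}$$

in the weak sense. Integration by parts gives $\int v_j\,\partial_j\rho_{\mathbf x}=-1$, and hence $\mathbb E\xi_j^2=\mathbb E\mathcal J_j(\rho_{\mathbf x})-\sigma_j^{-2}$.

Set $d_j=\sigma_j^2(1-r_j^2)=\min(\sigma_j^2,c_j/\tau)$ and $\mathbf D=\operatorname{diag}(d_1,d_2)$. Since $c_j\ge\tau d_j$, equation (5) and Fact 4 give

$$\begin{aligned}\liminf G&\ge\tau\Big[\tfrac12\sum_jd_j\big(\mathbb E\mathcal J_j(\rho_{\mathbf x})-\sigma_j^{-2}\big)+\mathbb E\,h(\rho_{\mathbf x})-h(\mathbf v)\Big]\\&\ge\frac\tau2\sum_j\Big[1-\frac{d_j}{\sigma_j^2}+\log\frac{d_j}{\sigma_j^2}\Big]=G^* .\end{aligned}$$

By (3), equality holds throughout. Thus $\rho_{\mathbf x}=\mathcal N(\boldsymbol\nu(\mathbf x),\mathbf D)$ almost surely, for some function $\boldsymbol\nu$.

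### B.5 Alignment of the Axes

By Bayes' rule, almost everywhere,

$$\sum_j\frac{v_j\nu_j(\mathbf x)-\nu_j(\mathbf x)^2/2}{d_j}=\log\frac{q(\mathbf x|\mathbf v)}{\gamma(\mathbf x)}+(\text{a function of }\mathbf v).$$

The right side is a polynomial in $\mathbf x$ of degree at most two with no mixed terms. Choosing three affinely independent values of $\mathbf v$ shows that $\nu_1$, $\nu_2$ and $\sum_j\nu_j^2/d_j$ are such polynomials.

The quartic part of the last sum is a sum of squares and must vanish, so $\boldsymbol\nu$ is affine. It has mean zero, so $\boldsymbol\nu(\mathbf x)=\mathbf D^{1/2}\mathbf M\mathbf x$ for a $2\times m$ matrix $\mathbf M$. The absence of mixed terms says that the columns of $\mathbf M$ are orthogonal. The law of total covariance gives

$$\mathbf M\mathbf M^\top=\operatorname{diag}\big((\tau/\tau_j-1)_+\big)_{j=1,2}.$$

We finish as for linear VAEs (Lucas et al., 2019). Each nonzero column of $\mathbf M$ is an eigenvector of $\mathbf M\mathbf M^\top$ with positive eigenvalue. These eigenvalues are simple because $\tau_1\ne\tau_2$. So there is exactly one column along axis $j$ when $\tau>\tau_j$, and all other columns vanish. The pair $(\mathbf x,\mathbf v)$ is thus Gaussian with the covariance given by $q_\tau^*$, up to a signed permutation.

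Every subsequence has a further subsequence with such a limit. This proves the convergence in total variation, and $R\to\iota_1+\iota_2$.

Finally, lower semicontinuity gives $\liminf I(x_j;v_j)\ge\iota_j$. Factorization of the encoder and independence of the factors give

$$R\ge\sum_{k,j}I(x_k;v_j),\qquad R\ge I(\mathbf x;\omega)+\sum_jI(x_j;v_j)+\mathrm{Syn}(q_\delta).$$

The remaining limits follow. $\square$

## C Proof of Theorem 3.3

Here $S_0\le C(1+\lambda)\varepsilon\to0$ for the Bernoulli loss, and $S_0=0$ for the Poisson loss. By (1), $\mathcal L/N=I(\mathbf s;\mathbf u|\mathbf x)+bR+o(1)$ uniformly over encoders. Put

$$h_0=\log\big(2\pi e\,\delta^2\sqrt{1-\vartheta^2}\big),\qquad R_0=h(\mathbf v)-h_0,\qquad \ell=\tfrac12\log\tfrac{1+\vartheta}{1-\vartheta}.$$

**Upper bound.** For small $\delta$, choose $\mathbf B_\omega$ with $\mathbf B_\omega\boldsymbol\Sigma\mathbf B_\omega^\top=\mathbf I_2$ and $\delta^2\mathbf B_\omega\mathbf C_\omega\mathbf B_\omega^\top=\operatorname{diag}(\theta_1,\theta_2)$, where $0<\theta_k<1$. The image determines $\mathbf s$, so

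$$x_k=\sqrt{1-\theta_k}\,(\mathbf B_\omega\mathbf v)_k+\sqrt{\theta_k}\,w_k\qquad(k=1,2)$$

defines a standard encoder, with the other latents pure noise. Given $(\mathbf x,\omega)$, the position is Gaussian with covariance $\delta^2\mathbf C_\omega$. Hence $R=R_0$ and

$$I(\mathbf s;\mathbf u|\mathbf x)\le H(\omega)+I(\mathbf v;\mathbf u|\mathbf x,\omega)=2\log2 .$$

Therefore $\inf\mathcal L/N\le bR_0+2\log2+o(1)$.

**Lower bound.** For any encoder of finite rate, let $Y=I(\mathbf v;\mathbf u|\mathbf x,\omega)$ and $Z=h(\mathbf v|\mathbf x,\omega)-h_0$. Then

$$I(\mathbf s;\mathbf u|\mathbf x)\ge Y\ge\max(0,Z),\qquad R\ge R_0-Z .$$

The noise in $u_1-\omega u_2$ has variance $2\delta^2(1-\vartheta)$, so

$$Y\ge h(u_1-\omega u_2|\mathbf x,\omega)-\tfrac12\log\big(4\pi e\,\delta^2(1-\vartheta)\big).$$

The entropy on the right is at least $h(v_1|v_2,\mathbf x,\omega)$ and at least $h(v_2|v_1,\mathbf x,\omega)$. These two quantities sum to $h(\mathbf v|\mathbf x,\omega)-\mathrm{Syn}$. Thus

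$$Y\ge\tfrac12(Z-\mathrm{Syn}+\ell-\log2).$$

Give this inequality weight $2\min(b,1-b)$, give $Y\ge Z$ weight $(2b-1)_+$, and give the remaining weight to $Y\ge0$. The result is

$$Y+bR\ge bR_0+\min(b,1-b)\,(\ell-\log2-\mathrm{Syn}).$$

Comparison with the upper bound proves the theorem. $\square$

## D Proof of Theorem 4.1

By Lemma 3.1, we minimize $bI(\mathbf x;\mathbf v)-I(\mathbf x;\mathbf u)+bK$. Let $p_j$ be the law of $v_j$, and let $V=\prod_jV_j$.

### D.1 One Factor

Let $F_j$ be the infimum of $bI(z;v_j)-I(z;u_j)$ over channels from $v_j$ to $z$. This objective is the average, over the posteriors $\rho$ of $v_j$, of

$$b\,\mathrm{KL}(\rho\|p_j)-\mathrm{KL}\big(\textstyle\int g_j\,d\rho\,\big\|\int g_j\,dp_j\big).$$

This function of $\rho$ is weakly lower semicontinuous and bounded below. Laws of posteriors with barycenter $p_j$ form a compact set, so the infimum is attained. An optimal law is the image of $\mathcal N(0,1)$ under a measurable map, so we may take $z\sim\mathcal N(0,1)$.

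Every optimal channel satisfies the bottleneck equation of Tishby et al. (1999). If $\pi$ is the law of $z$ and $f_z$ is the law of $u_j$ given $z$, then for $p_j$-almost every $t$,

$$P(dz|t)=\pi(dz)\exp\big(\langle g_j(t),\log f_z\rangle/b\big)/Z_j(t). \tag{7}$$

To see this, hold $\pi$ and $f_z$ fixed. The functional $b\,\mathbb E\,\mathrm{KL}(P(\cdot|v_j)\|\pi)-\mathbb E\log f_z(u_j)-H(u_j)$ bounds the objective from above for every channel, with equality at the given optimum. Its unique minimizer is (7).

Positivity of $g_j$ makes $\log f_z$ bounded, so the kernel (7) is continuous in $t$. The image determines each $v_j$ continuously. Coding the factors separately therefore gives a single-index encoder with value $\sum_jF_j$.

### D.2 Structure of Every Minimizer

For any encoder of finite rate, put $z_j=(\mathbf x,v_{<j})$. Then $z_j-v_j-u_j$ is a Markov chain. Since the pairs $(v_j,u_j)$ are independent, the chain rule gives

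$$bI(\mathbf x;\mathbf v)-I(\mathbf x;\mathbf u)=\sum_j\big[bI(z_j;v_j)-I(z_j;u_j)\big]+\sum_jI(v_{<j};u_j|\mathbf x,u_{<j}).$$

The minimum is therefore $\sum_jF_j$. At any minimizer, $K=0$, each $z_j$ is optimal for its factor, and the last sum vanishes.

The last condition says that the law of $u_j$ given $z_j$ equals its law given $(\mathbf x,u_{<j})$. Every value of $u_{<j}$ has positive probability given $z_j$. Fixing one value shows that this law is a function $f_j(\mathbf x)$ of $\mathbf x$ alone.

Put $\ell_j=b^{-1}\log f_j$. By (7), the law of $v_j$ given $(\mathbf x,v_{<j})$ has density $e^{\langle g_j(v_j),\ell_j(\mathbf x)\rangle}/Z_j(v_j)$ with respect to $p_j$. Multiplying over $j$,

$$q(d\mathbf x|\mathbf v)=\gamma(d\mathbf x)\prod_j\frac{e^{\langle g_j(v_j),\ell_j(\mathbf x)\rangle}}{Z_j(v_j)}. \tag{8}$$

In particular $I(\mathbf x;v_j)=I(z_j;v_j)$. If $b<\eta_j$, then $F_j<0$, so this information is positive. If $b>\eta_j$, then $0\ge F_j\ge(b-\eta_j)I(z_j;v_j)$, so it vanishes.

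### D.3 No Latent Mixes Two Factors

Let the minimizer be single-index, with coordinate laws $q_k$. By continuity, (8) holds on all of $V$. Fix $\mathbf v^\circ\in V$, and let $\mathbb E^\circ$ denote expectation under the product measure $q(\cdot|\mathbf v^\circ)$. Define

$$e_{jk}(t)=\big\langle g_j(t)-g_j(v_j^\circ),\ \mathbb E^\circ[\ell_j|x_k]-\mathbb E^\circ\ell_j\big\rangle .$$

This is an analytic curve in a finite-dimensional space of bounded, centered functions of $x_k$.

The bounded function $\log\frac{dq(\cdot|\mathbf v)}{dq(\cdot|\mathbf v^\circ)}$ is the sum of the corresponding functions for the $q_k$. Taking its conditional expectation given $x_k$ and using (8), we find

$$\log\frac{dq_k(\cdot|\mathbf v)}{dq_k(\cdot|\mathbf v^\circ)}=\sum_je_{jk}(v_j)-\log Y_k(\mathbf v),\qquad Y_k(\mathbf v)=\mathbb E^\circ\exp\sum_je_{jk}(v_j). \tag{9}$$

Sum (9) over $k$, apply $\mathbb E^\circ$, and compare with (8). This shows that $\prod_kY_k(\mathbf v)$ is a product of functions of single factors.

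Call $k$ *mixing* if $e_{ik}$ and $e_{jk}$ are both nonconstant for some $i\ne j$. By (9), it suffices to show that no latent is mixing.

**A mixing latent has one sufficient statistic.** Suppose the derivatives $e_{ik}'(t)$ and $e_{jk}'(t')$ were linearly independent at interior points, for some $i\ne j$. Then $(t,t')\mapsto e_{ik}(t)+e_{jk}(t')$ would be injective near them. With the other factors fixed, $q_k$ determines this sum, and $\mu_k$ determines $q_k$. So $\mu_k$ would map an open planar set continuously and injectively into $\mathbb R$, which is impossible.

Derivatives belonging to different factors are therefore parallel. For mixing $k$, it follows that $e_{jk}(t)=\alpha_{jk}(t)\chi_k$ for all $j$, where $\chi_k$ is bounded, centered and nonzero, and each $\alpha_{jk}$ is meromorphic. Thus

$$Y_k(\mathbf v)=\Lambda_k\Big(\sum_j\alpha_{jk}(v_j)\Big),\qquad\Lambda_k(\zeta)=\mathbb E^\circ e^{\zeta\chi_k}.$$

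The function $\Lambda_k$ is entire of exponential type. If it had no zero, Hadamard's factorization theorem would give $\Lambda_k(\zeta)=e^{a\zeta}$, making $\chi_k$ constant. So it has a zero.

**The zeros give a contradiction.** Suppose $k_0$ mixes factors $i$ and $j$, and define

$$F(t,t')=\prod_{k\text{ mixing}}\Lambda_k\big(\alpha_{ik}(t)+\alpha_{jk}(t')\big).$$

Each non-mixing $Y_k$ depends on at most one factor, and $F(v_i^\circ,v_j^\circ)=1$. Hence

$$F(t,t')=F(t,v_j^\circ)\,F(v_i^\circ,t')$$

on $V_i\times V_j$. By analytic continuation, this holds for all complex $t,t'$ away from the poles. There are therefore countable sets $E_i,E_j\subset\mathbb C$, containing the poles, such that $F(t,t')\ne0$ whenever $t\notin E_i$ and $t'\notin E_j$.

Let $\Lambda_{k_0}(\zeta_0)=0$. By Picard's theorem, the sets $\alpha_{ik_0}(\mathbb C\setminus E_i)$ and $\zeta_0-\alpha_{jk_0}(\mathbb C\setminus E_j)$ have countable complements, so they intersect. This gives a zero of $F$ with $t\notin E_i$ and $t'\notin E_j$, a contradiction. $\square$

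## E Proof of Theorem 4.2

**The encoder update.** Let $q$ have finite loss, and let $f_{\mathbf x}=\mathbb E[y|\mathbf x]$ be its optimal decoder, chosen to lie in the convex hull of the images. Define

$$q'(d\mathbf x|\mathbf v)\propto\gamma(d\mathbf x)\exp\Big(-\beta^{-1}\sum_{\mathbf u}D_\varphi\big(y(\mathbf u),f_{\mathbf x}(\mathbf u)\big)\Big).$$

With the decoder fixed, replacing $q$ by $q'$ lowers the loss by $\beta\,\mathbb E\,\mathrm{KL}(q\|q')$.

Single-index encoders approach this lower loss. To see this, use a measure isomorphism from $(\mathbb R^m,\gamma)$ to $(\mathbb R,\mathcal N(0,1))$ to move $q'$ and the decoder onto one latent, and leave the others as noise. Partition $V$ into small cells. Let a continuous $\mu:V\to\mathbb R$ equal each cell's integer label on a compact subset carrying most of its mass. Let a continuous curve $\Gamma:\mathbb R\to V$ send each label into its cell.

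The encoder $q'(\cdot|\Gamma(\mu(\mathbf v)))$ is single-index. The density of $q'$ is bounded above and below and is continuous in $\mathbf v$, uniformly in $\mathbf x$. So the loss converges to that of $q'$ as $\Gamma(\mu(\mathbf v))\to\mathbf v$ in probability. It therefore suffices to show that a disentangled encoder with $q=q'$ cannot retain two factors.

**Disentangled encoders.** Group the latents into blocks $\mathbf x^{(j)}$ according to the factor on which they depend, placing unused latents arbitrarily. The pairs $(\mathbf x^{(j)},v_j)$ are independent, so

$$f_{\mathbf x}=N\bigotimes_jf_j,\qquad f_j=\mathbb E\big[g_j(v_j)\,\big|\,\mathbf x^{(j)}\big].$$

Suppose $q=q'$. Comparing log densities shows that, almost everywhere, $\langle y,\varphi'(f_{\mathbf x})\rangle$ is a sum of a function of $\mathbf x$, a function of $\mathbf v$, and functions of the individual pairs $(\mathbf x^{(j)},v_j)$.

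Take any two factors, say 1 and 2. Draw $\mathbf x\sim\gamma$ and independent copies of its first two blocks, giving profiles $\tilde f_1$ and $\tilde f_2$. Let $\Psi(\mathbf u)$ be the mixed second difference of $\varphi'(f_{\mathbf x}(\mathbf u))$ under these two replacements. This difference removes every term above except the function of $\mathbf x$. Hence, almost surely, $\langle\bigotimes_jg_j(v_j),\Psi\rangle$ is constant in $\mathbf v$. By multilinearity it is constant on the product of the convex hulls of the $g_j(V_j)$, so

$$\sum_{\mathbf u}(f_1-\tilde f_1)(u_1)\,(f_2-\tilde f_2)(u_2)\prod_{j>2}f_j(u_j)\ \Psi(\mathbf u)=0. \tag{10}$$

By hypothesis, $z\mapsto\varphi'(e^z)$ is strictly convex or strictly concave on the relevant interval. In the convex case, $\Psi(\mathbf u)$ has the strict sign of $(f_1-\tilde f_1)(u_1)(f_2-\tilde f_2)(u_2)$ whenever this product is nonzero. In the concave case it has the opposite sign. All terms of (10) thus share one sign, which forces $f_1=\tilde f_1$ or $f_2=\tilde f_2$ almost surely.

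By independence, one of $f_1,f_2$ is almost surely constant. The density of $q'$ then does not depend on the corresponding block, so that factor is not retained. This proves the first assertion.

**Uniqueness of the loss.** If $t\varphi''$ is constant, the loss is a multiple of the Poisson loss and Theorem 4.1 applies. Otherwise, for $\varphi\in C^3$, the function $t\varphi''$ is strictly monotone near some $t_0\in(0,1)$. Take $J=2$, $N=4t_0$ and $g_j(t)=(\frac12+t,\frac12-t)$, with $v_j$ uniform on a sufficiently short interval around zero.

A disentangled encoder that loses a factor has constant $f_j$, so its distortion is bounded below by a positive constant. The infimum of $\mathcal L$ tends to zero with $\beta$, because a fine quantization of $\mathbf v$ can be encoded at finite rate. For small $\beta$, a disentangled minimizer would thus have to retain both factors, which the first assertion rules out. $\square$
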